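\documentclass[review]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand\thealgorithm{\Alph{algorithm}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\begin{frontmatter}

\title{The Price of Two-Sided Communication in Event-Triggered Parallel Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In event-triggered training, only the sender knows when a message is due. For this reason the authors of EventGraD conjectured that event-triggered communication needs remote memory access on every network. We determine how much remote memory access saves, on every network, up to polylogarithmic factors. The answer is the largest harmonic centrality, $H=\max_v\sum_{u\ne v}1/\dist(u,v)$. Any algorithm on $n$ processors that sends $M$ one-sided messages in $K$ iterations can be reproduced exactly with $\tO(n+HM)$ ordinary sends and receives in expectation, unsuccessful receives included. This takes $\tO(K)$ iterations, or $(1+\eta)K$ gradient steps for any fixed $\eta>0$ if several hops are allowed between steps. Conversely, on every network there are optimization problems that a threshold rule solves with at most $K$ messages, while every two-sided method of comparable speed needs $\Omega(HK)$ receives. Thus remote memory access saves only a polylogarithmic factor on the ring used by EventGraD. It can save a factor of about $\sqrt n$ on a planar mesh and $n/\log n$ on a hypercube.
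\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Communication is one of the main costs of training a model on many processors. Event-triggered methods lower this cost by sending a parameter only after it has changed enough. EventGraD, due to Ghosh, Aquino and Gupta~\cite{eventgrad}, does this separately for each parameter of a neural network trained on a ring of processors.

The savings of such methods are measured by counting messages sent. A message must also be received, however, and the receiver cannot see the sender's trigger. If it checks for a message in every iteration, then the number of communication operations is again proportional to the number of iterations. EventGraD avoids this with one-sided communication, in which the sender writes directly into the receiver's memory. Its authors conjecture that no network can support event-triggered communication without this feature~\cite[Sections 2 and 6]{eventgrad}. Wireless devices face the same difficulty, because an idle receiver consumes energy.

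Checking in every iteration is always possible, so the question behind the conjecture is quantitative. Can the total number of sends and receives be kept close to the number of events, without slowing down training or changing its outcome?

We answer this question for all algorithms and all networks. The overhead is governed by one graph parameter, the largest harmonic centrality $H$. We give a procedure, called Rendezvous, that converts any one-sided algorithm into a two-sided one with the same iterates and with overhead $H$, up to polylogarithmic factors. It needs no knowledge of the trigger, the objective or the number of events. We also prove that an overhead of order $H$ is unavoidable on every network, even if the two-sided method may solve the optimization problem in an entirely different way. On a ring $H=\Theta(\log n)$, so there the savings of any event-triggered method survive, up to polylogarithmic factors, without remote memory access.

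Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:probform} defines the two communication models. Section~\ref{sec:idea} describes Rendezvous, Section~\ref{sec:analysis} states the theorems, and Section~\ref{sec:impl} gives the message-level implementation. Section~\ref{sec:results} treats common topologies and Section~\ref{sec:conc} concludes. As in~\cite{eventgrad}, PE stands for processing element.

\section{Related Work}
\label{sec:related}

\textbf{Event-Triggered Learning - } Triggers have been studied with a parameter server~\cite{lag} and with decentralized averaging~\cite{eventgrad,george,sparq,zhai}. These works measure transmissions and do not charge a receiver for waiting. Self-triggered control avoids continuous monitoring by fixing the next communication time in advance; see the survey~\cite{nowzari}. Such rules are designed for particular dynamics and in general change the trajectory.

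\textbf{Costly Listening - } Our two-sided model is close to the sleeping model of distributed computing~\cite{sleeping}, where a node pays for each round in which it is awake. There are upper and lower bounds for particular graph problems in that model and in radio networks~\cite{cdhp,dpr}. If messages are unbounded and computation is free, one can gather all inputs at one node with few awake rounds~\cite{barenboim}. That approach is unavailable in training, where each gradient takes time and must be computed by the PE that holds the data.

\textbf{Optimistic Simulation - } Computing ahead and rolling back when a late message arrives is Jefferson's Time Warp method~\cite{jefferson}. Its known danger is that incorrect speculation produces further messages and further rollbacks~\cite{fujimoto}. We use rollback together with a version of Jefferson's global virtual time for each cluster of PEs. The clusters come from the graph decompositions of~\cite{mpx,ap}.

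\textbf{Lower Bounds for Optimization - } Chains whose links belong to different machines appear in~\cite{as}, and chains hidden in random directions appear in~\cite{cdhs}. We use both ideas. One step of our proof is a form of the square-root rule for broadcast schedules~\cite{aw}.

\textbf{Our Contribution - } To our knowledge, the following results are new.
\begin{itemize}
\item A conversion of arbitrary one-sided algorithms whose total cost is $\tO(n+HM)$, with polylogarithmic slowdown and short control messages.
\item A way to limit speculation by randomly marking messages. It keeps the expected number of speculative messages at each level of the cluster hierarchy within a constant factor of the true number, however the algorithm behaves on incorrect inputs.
\item A lower bound on every graph that matches the conversion up to polylogarithmic factors and applies to all two-sided algorithms.
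\end{itemize}

The closest work is by Dani and Hayes~\cite{dh}. They give a generic conversion for radio networks that is nearly optimal among safe, synchronized, one-pass simulators, which execute each round once and never miss a message. A node sleeps for a time comparable to its distance from the active nodes. An isolated message can therefore wake much of the network, and their guarantee is not a bound in terms of the number of messages. Rendezvous lies outside their class, since it lets messages be late and repairs the consequences. Our lower bound also makes none of these restrictions. We borrow from~\cite{cdhp,dh} the use of bounded propagation speed at many scales, which appears in Algorithm~\ref{alg:outer}.

\section{Problem Formulation}
\label{sec:probform}

The network is a connected graph $G=(V,E)$ with $n\ge2$ PEs, which know $G$ and share a clock. In a \emph{step}, each PE performs one unit of local computation, such as a stochastic gradient evaluation on its own data. In a \emph{slot}, each PE may send one message to each neighbor. An \emph{iteration} is a step followed by a slot.

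A \emph{one-sided algorithm} $\A$ runs for $K$ iterations. Each PE decides from its own state what to send, and messages arrive without any action by the receiver. We fix the data and the private random seeds, and call the resulting execution the \emph{true} one. Its number of messages is $M$. Synchronous EventGraD is an example, with any threshold rule and with or without Top-K sparsification. Parameters sent over one edge in one slot count as one message.

In a \emph{two-sided algorithm}, a PE obtains the messages sent to it in a slot only if it posts a receive in that slot. It must decide this from what it already knows. The \emph{cost} is the number of messages sent plus the number of receives posted, whether or not anything arrives. A two-sided algorithm \emph{reproduces} $\A$ if every PE ends with its states from all iterations of the true execution. A PE may save and restore its state. Each execution or re-execution of a step of $\A$ takes one step.

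Let $B(v,r)$ be the ball of radius $r$ around $v$, and define
\begin{align}
H=\max_{v\in V}\ \sum_{u\ne v}\frac{1}{\dist(u,v)} .
\end{align}
The sum is the harmonic centrality of $v$~\cite{bv}. The $k$-th nearest PE to $v$ is within distance $k$, so $H\ge\max\{1,\ln n\}$. Also,
\begin{align}
\label{eqn:ball}
|B(v,r)|\le 1+rH\le 2rH\qquad(r\ge1).
\end{align}
The notation $\tO$ hides a fixed power of $\log(nK)$. The \emph{radius} of a vertex set is always measured in the subgraph that it induces. We use two known decompositions, which are computed from $G$ before training.

\begin{lemma}
\label{lemma:known}
Consider a connected graph with at most $n$ vertices and an integer $r\ge1$.
\begin{enumerate}
\item[(a)] \cite{mpx} There is a random partition into sets of radius at most $r$ that cuts each edge with probability at most $12\ln n/r$.
\item[(b)] \cite{ap} For an integer $\ell=O(\log n)$ depending only on $n$, there is a family of sets of radius at most $\ell r$ such that every ball of radius $r$ lies in one of them and every vertex lies in at most $\ell$ of them.
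\end{enumerate}
\end{lemma}

For the form stated in (a), use the exponential shifts of~\cite{mpx} with rate $\beta=3\ln n/r$. They cut an edge with probability at most $2\beta$. Then condition on all shifts being at most $r$, which has probability at least $1/2$.

\section{Proposed Algorithm: Rendezvous}
\label{sec:idea}

Each PE computes ahead as if no message were coming, and stops when it wants to send one. Nested clusters of PEs meet at agreed times. A message is delivered once a cluster containing both of its endpoints has caught up with the iteration in which it was sent. Large clusters are rarely needed for this. In addition, a few randomly marked messages must wait for a larger cluster than their endpoints require. The marks prevent a small cluster from running far along an incorrect execution.

We describe the procedure for an algorithm $\A$ running on a connected set $Q\subseteq V$. Let $J\ge1$ be the least integer such that $Q$ has radius at most $2^J$. Then $J=O(\log n)$.

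\textbf{Clusters and marks - } The only cluster of level $J$ is $Q$. For $i=J-1,\dots,1$, split each cluster of level $i+1$ into \emph{children} of level $i$, using Lemma~\ref{lemma:known}(a) with $r=2^i$ and fresh randomness. The clusters of level $0$ are the single PEs. Put
\begin{align}
p_i=\frac{12\ln n}{2^i},\qquad q_i=\min\{1,4Jp_i\}\qquad(0\le i<J).
\end{align}
Each pair consisting of a directed edge and an iteration number is \emph{marked at level $i$} with probability $q_i$. The marks are independent of each other and of the clusters, and are drawn by the sender. A message is \emph{$i$-special} if its endpoints lie in different clusters of level $i$, or if its edge and iteration are marked at some level $j\ge i$. Every message is $0$-special, none is $J$-special, and an $i$-special message is also $(i-1)$-special.

\textbf{Records - } A \emph{record} $\sigma$ of a cluster $C$ has a length $|\sigma|\in\{0,\dots,K-1\}$. It lists the messages sent and received by the members of $C$ in iterations $1,\dots,|\sigma|$. Messages entering $C$ from the rest of $Q$ are arbitrary, and members send what $\A$ prescribes. An iteration in which a message enters $C$ may also carry a label. The \emph{quiet extension} of $\sigma$ is the unique record with one more iteration in which nothing enters $C$.

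For a child $D$ of $C$, the \emph{restriction} $\sigma|D$ keeps the messages that touch $D$. Its labels are as follows: if a message enters $D$ in iteration $k$, that iteration is labeled with the prefix of $\sigma$ of length $k$. Restriction commutes with taking prefixes. Labels are never transmitted. They only spare the PEs from having to recognize repeated inputs.

\textbf{Runs - } A record of a level-$i$ cluster is a \emph{start} if it is empty or its last iteration contains an $i$-special message. Every other record is the quiet extension of its predecessor. The records are therefore partitioned into \emph{runs}. A run consists of a start and its successive quiet extensions, ending just before the next start or at length $K-1$. The cluster $Q$ has only one run, which describes the true execution.

Each run $R$ has a counter $t(R)$, initially the length of its start. Records of $R$ of length less than $t(R)$ are \emph{passed}, and $R$ is \emph{finished} when all its records are passed. The \emph{front} of $R$ is its record of length $t(R)$, or its last record if it is finished.

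Each cluster $C$ has a \emph{current run} $R_C$, defined from the top down. The run $R_Q$ is the only run of $Q$. If $D$ is a child of $C$ and $\sigma$ is the front of $R_C$, then $R_D$ is the run containing $\sigma|D$. A run keeps its counter when it stops being current, so work is retained if the run is needed again.

\begin{algorithm}
\caption{: Rendezvous, with parameters $\delta\in(0,1]$ and positive integers $g_1,\dots,g_J$}
\label{alg:core}
\begin{algorithmic}
\For{$T=1,2,\dots$ until $R_Q$ is finished}
\For{each PE $v$ with $R_{\{v\}}$ unfinished, in parallel}
\State Execute the step of $\A$ that follows the front of $R_{\{v\}}$
\State Store the state and the outgoing messages, and add $1$ to $t(R_{\{v\}})$
\EndFor
\For{$i=1,\dots,J$}
\For{each level-$i$ cluster $C$ due to meet at time $T$, in parallel}
\State If $R_C$ is unfinished, set $t(R_C)\gets\min\{t(R_D):D\text{ a child of }C\}$
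\EndFor
\EndFor
\EndFor
\State Deliver the messages of iteration $K$
\end{algorithmic}
\end{algorithm}

\textbf{Meeting times - } A meeting of $C$ is a \emph{turn} if it changes the current run of some child. Let $s_C$ be the time of the latest turn of $C$ or of an ancestor of $C$, initially $0$. At time $T=0$, and at each time $T$ when $C$ meets or $s_C$ changes, the next meeting of a level-$i$ cluster $C$ is set to
\begin{align}
\label{eqn:timetable}
\text{the first multiple of $g_i$ greater than }\ T+\delta\,(T-s_C).
\end{align}
Thus a cluster meets less often the longer it has gone without a turn. All its members know this timetable, because they also belong to its ancestors.

\textbf{One slot per step - } A meeting at level $i$ takes $O(2^i)$ slots. If many slots are allowed between steps, Algorithm~\ref{alg:core} with $Q=V$ is all we need. Otherwise frequent turns of large clusters would delay the computation. We then apply Algorithm~\ref{alg:core} to bounded pieces of the execution, and subdivide the pieces on which it is too slow.

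Let $\Lambda$ be the power of two in $[3\ell,6\ell)$, let $r_j=\Lambda^j$, and let $j^*\ge0$ be the least index with $r_{j^*}\ge K$. For $0\le j\le j^*$, let $\mathcal Q_j$ be the family from Lemma~\ref{lemma:known}(b) for $G$ with $r=3r_j$. Its sets have radius at most $r_{j+1}$. Hence, for $j<j^*$ and $Q\in\mathcal Q_j$, we can choose $Q^+\in\mathcal Q_{j+1}$ with
\begin{align}
\label{eqn:parent}
B(v,2r_{j+1})\subseteq Q^+\qquad\text{for all }v\in Q.
\end{align}
Divide the $K$ iterations into \emph{blocks} of scale $j$, each of length $r_j$ except possibly the last. Write $I^+$ for the block of scale $j+1$ containing a block $I$ of scale $j$.

A \emph{job} of scale $j$ is a pair $(Q,I)$ with $Q\in\mathcal Q_j$ and $I$ a block of scale $j$. It defines a one-sided algorithm $\A_{Q,I}$ on $Q$. The PEs begin in their true states at the beginning of $I$. In the $k$-th iteration of $I$, PE $v$ follows $\A$ if $B(v,k)\subseteq Q$ and is idle otherwise.

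To \emph{execute} the job, run Algorithm~\ref{alg:core} on $\A_{Q,I}$ with $g_i=2^i$ and $\delta=1/(2J)$ for at most $10r_{j+1}$ steps. The job \emph{fails} if $R_Q$ is still unfinished. Every member of $Q$ knows whether this happened.

\begin{algorithm}
\caption{: Rendezvous with one slot per step}
\label{alg:outer}
\begin{algorithmic}
\For{$k=1,\dots,K$}
\For{$j=j^*,\dots,0$ such that a block $I$ of scale $j$ begins at $k$}
\For{each $Q\in\mathcal Q_j$, in parallel, within a reserved time window}
\State Execute $(Q,I)$ if $j=j^*$, or if $(Q^+,I^+)$ was executed and failed
\EndFor
\EndFor
\State Each PE performs iteration $k$ of $\A$ locally, using the incoming messages
\State \quad that it obtained in a successful job
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{sec:analysis}

The first theorem makes no assumption about the objective or the trigger. Expectations are over the clusters and marks only.

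\begin{theorem}
\label{thm:upper}
Let $\A$ be a one-sided algorithm on $G$ whose true execution has $K$ iterations and $M$ messages. Each of the following two-sided algorithms reproduces $\A$ with certainty, without knowing $M$.
\begin{enumerate}
\item[(a)] For any $\eta\in(0,1]$, Algorithm~\ref{alg:core} with suitable parameters uses at most $(1+\eta)K$ steps, each followed by $O(\operatorname{diam}G)$ slots. Its expected cost is
\begin{align*}
O\!\left(\eta^{-1}\log^2 n\,\log(2K)\,\bigl(n+HM\log^3 n\bigr)\right).
\end{align*}
\item[(b)] Algorithm~\ref{alg:outer} uses $\tO(K)$ iterations, each with one step and one slot. Its expected cost is $\tO(n+HM)$.
\end{enumerate}
In both cases, the expected number of transmissions that carry a true or speculative message of $\A$ is $\tO(M)$. Every other transmission has $O(\log(2K))$ bits.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

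The factor $H$ thus multiplies only receives and short control messages. The next theorem shows that it cannot be avoided. Consider
\begin{align}
\label{eqn:problem}
\min_{x\in X}\ f(x)=\frac1n\sum_{v\in V}f_v(x),
\end{align}
where $X$ is a Euclidean ball. In each step, PE $v$ may obtain $f_v(x)$ and $\nabla f_v(x)$ at one point $x\in X$ of its choice. A PE fixed in advance produces the output, a point of $X$.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every connected $G$, every $\kappa\ge1$ and every $K\ge n/c$, there are $\varepsilon>0$ and a distribution over smooth problems~\eqref{eqn:problem} such that:
\begin{enumerate}
\item[(a)] One-sided local gradient descent, with a fixed threshold on each block of parameters, finds an exact minimizer with probability at least $0.9$, using $K$ iterations and at most $K$ messages.
\item[(b)] Every randomized two-sided algorithm that uses at most $\kappa K$ steps, and outputs $\hat x$ with $f(\hat x)\le\min_X f+\varepsilon$ with probability at least $2/3$, posts in expectation at least
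\begin{align*}
\frac{c\,HK}{\min\{\kappa,\ 1+\ln n\}}
\end{align*}
receives.
\end{enumerate}
Part (b) allows messages of any length and any finite number of slots between steps. It holds even if a receive reveals everything known to every PE.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

In particular, buffering messages until the receiver probes for them does not help. An arbitrarily large slowdown saves at most a logarithmic factor.

To combine the theorems, let $\Pi(G,K)$ be the infimum of the numbers $\Pi$ with the following property. Every one-sided algorithm on $G$ with $K$ iterations can be reproduced in at most $2K$ steps, with any number of slots, at expected cost at most $\Pi\,(n+M)$ for all data and seeds.

\begin{corollary}
\label{corr:price}
For every connected $G$ and every $K\ge n/c$,
\begin{align*}
\Omega(H)\le\Pi(G,K)\le O(H\log^5n\,\log K).
\end{align*}
\end{corollary}
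\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a) with $\eta=1$. For the lower bound, apply Theorem~\ref{thm:lower}(b) with $\kappa=2$ to a reproduction of the algorithm in Theorem~\ref{thm:lower}(a), for which $n+M=O(K)$.
\end{proof}

\section{Implementation}
\label{sec:impl}

We now show how a meeting is carried out without transmitting records. The description relies on Lemma~\ref{lemma:meeting} in the appendix, which lists the possible outcomes of a meeting.

Each level-$i$ cluster $C$ has a fixed spanning tree of depth at most $2^i$. A \emph{sweep} computes a minimum or a logical OR along this tree and broadcasts the result. Each PE knows from its depth when to send and when to receive. A sweep therefore costs $O(|C|)$ and takes at most $2^{i+1}$ slots.

Runs are created when they are first needed, beginning with those that contain the empty records. For each created run of each cluster containing it, a PE stores:
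\begin{itemize}
\item the counter, and whether the run is finished;
\item for each record up to the front, a link to the run containing its restriction to the PE's own child cluster;
\item a link to the \emph{successor} run, if it has been created. This is the run that begins with the quiet extension of the last record.
\end{itemize}
These links determine the PE's current runs. At level $0$ the PE also stores its states and messages. A level-$0$ run finishes when the PE wants to send something or completes iteration $K$.

Suppose that a level-$i$ cluster $C$ meets and $R_C$ is unfinished. The meeting has four stages.
\begin{enumerate}
\item A sweep computes $t^*=\min_Dt(R_D)$ and whether a finished run attains this minimum. If none does, the members update the counter, link the new records to the current child runs, and stop.
\item Otherwise each member follows its links at length $t^*-1$ down to level $0$, where it finds the messages that it sends in iteration $t^*$. A sweep tests whether any of them is $i$-special. If so, or if $t^*=K$, the members record that $R_C$ is finished and stop.
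\item Otherwise the meeting is a turn. In one slot, all members send these messages and post a receive. Then, level by level, a sweep in each descendant $D$ tests whether any message entered $D$.
\item The members link the new front to a run of each child $D$. Let $R'$ be the run of $D$ linked at length $t^*-1$. If a message entered $D$, they create a run, which is new because its label is new. If none entered and $R'$ is finished with $t(R')=t^*$, they use the successor of $R'$, creating it if necessary. In the remaining case they use $R'$. The start of each newly created run is linked to the next level in the same way.
\end{enumerate}
In stages 2--4, the new records of length less than $t^*$ are linked to the child runs that were current before the meeting.

A meeting thus takes $O(2^i)$ slots and costs $O(|C|)$. A turn costs a further $O(J|C|)$, plus the messages of $\A$ in the last iteration of the new front. Clusters of one level are disjoint and use the same reserved slots.

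Only when messages of $\A$ are delivered does a receiver not know which neighbors will send. If the members of the cluster send empty messages on its unused edges in those slots, every receive has a matching send from a known neighbor. This multiplies the cost by at most the order of the maximum degree. On a ring, matched \texttt{MPI\_Send} and \texttt{MPI\_Recv} calls therefore suffice.

\section{Results}
\label{sec:results}

Table~\ref{table:price} evaluates $H$ for common networks, by counting the PEs at each distance. By Corollary~\ref{corr:price}, each entry is the worst-case price of giving up remote memory access, up to a polylogarithmic factor.

\begin{table}[h!]
\centering
\caption{The largest harmonic centrality of common networks with $n$ PEs.}
\label{table:price}
\begin{tabular}{|l|c|}
\hline
\textbf{Network} & \textbf{Order of $H$}\\
\hline
Ring or path & $\log n$\\
Square mesh or torus & $\sqrt n$\\
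Cubic mesh or torus & $n^{2/3}$\\
Hypercube or bounded-degree expander & $n/\log n$\\
Star (parameter server) or complete graph & $n$\\
\hline
\end{tabular}
\end{table}

On a ring, checking for messages in every iteration costs $\Theta(nK)$, whereas Rendezvous runs EventGraD at expected cost $\tO(n+M)$. The iterates are identical, so any convergence guarantee for the one-sided algorithm carries over. For example, a trigger that fires $O(\sqrt K)$ times per PE leads to $\tO(\sqrt K)$ sends and receives per PE on average.

These results are asymptotic, and we report no experiments. In the experiments of~\cite{eventgrad} about $40\%$ of the possible messages are sent, and at that rate checking in every iteration is already efficient. The conversion matters when events are rare. Likewise, Theorem~\ref{thm:lower} concerns the worst case over objectives, and a particular training problem may need less.

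\section{Conclusion}
\label{sec:conc}

The largest harmonic centrality of a network determines, up to polylogarithmic factors, how much one-sided communication can save. The conjecture of~\cite{eventgrad} is correct in the sense that, at constant slowdown, every network has a worst-case price of at least order $\log n$. On a ring the price is only polylogarithmic, while on meshes and more highly connected networks it is polynomial. We have not optimized the logarithmic factors, and Rendezvous may store one state for each step that it executes. Finding the exact logarithmic factors and the least memory needed remains open.

\section{Appendix}

We first prove four lemmas about Algorithm~\ref{alg:core} on a set $Q$. Let $Z_i$ be its total number of turns at level $i$, and put
\begin{align*}
Y=\sum_{i=1}^J2^iZ_i,\qquad \Gamma_i=\sum_{l=1}^i(g_l-1).
\end{align*}

\begin{lemma}
\label{lemma:meeting}
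At all times, prefixes and restrictions of passed records are passed, and so are the proper prefixes of the front of each current run. If $R_C$ is unfinished, then $t(R_D)\ge t(R_C)$ for every child $D$.

At a meeting of a level-$i$ cluster $C$ with $R_C$ unfinished, let $t^*=\min_Dt(R_D)$. Exactly one of the following occurs.
\begin{enumerate}
\item[(i)] No finished run attains $t^*$. Then $R_C$ stays unfinished and there is no turn.
\item[(ii)] A finished run attains $t^*$, and $R_C$ finishes. There is no turn.
\item[(iii)] A finished run attains $t^*$, and $R_C$ stays unfinished. This is a turn, and $t(R_C)$ strictly increases. The last iteration of the new front contains a message that is $(i-1)$-special but not $i$-special.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially nothing is passed. Suppose that the passed records are closed under prefixes and restrictions.

We check the statements about fronts from the top down. The proper prefixes of the front of $R_Q$ are passed by definition. Let $\sigma$ be the front of $R_C$, with its proper prefixes passed. Then the proper prefixes of $\sigma|D$ are passed. Since $\sigma|D\in R_D$, this gives $t(R_D)\ge|\sigma|$. The front of $R_D$ either has a passed predecessor in $R_D$, or is the start of $R_D$ and hence a prefix of $\sigma|D$. In both cases its proper prefixes are passed. In particular, each PE has the state needed for its next step, and that step preserves the closure property.

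Now consider a meeting. Let $\sigma_k$ be the result of extending $\sigma$ quietly to length $k$. We claim that, for $|\sigma|\le k<t^*$,
\begin{align}
\label{eqn:quiet}
\sigma_k\in R_C\quad\text{and}\quad\sigma_k|D\in R_D\ \text{ for every child }D.
\end{align}
This holds for $k=|\sigma|$. Suppose that it holds for $k-1$. Each $R_D$ has a record of length $k$, and that record is not a start. Hence no member of $C$ sends an $(i-1)$-special message in iteration $k$. So nothing passes between children or leaves $C$, the record $\sigma_k|D$ is the quiet extension of $\sigma_{k-1}|D$, and $\sigma_k$ is not a start. This proves~\eqref{eqn:quiet}. The restrictions in~\eqref{eqn:quiet} are passed because $k<t(R_D)$. Setting $t(R_C)=t^*$ is therefore well defined and preserves the closure property.

If no finished run attains $t^*$, every $R_D$ has a record of length $t^*$. Then~\eqref{eqn:quiet} also holds for $k=t^*$, which gives (i). Otherwise $t^*>|\sigma|$. If $R_C$ finishes, its front is $\sigma_{t^*-1}$, and~\eqref{eqn:quiet} gives (ii). If it does not, then $t^*\le K-1$ and its front $\sigma_{t^*}$ is not a start. A child whose run finished at $t^*$ sends an $(i-1)$-special message in iteration $t^*$, and its current run changes. This is (iii).
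\end{proof}

When $R_Q$ finishes, every true record and all its restrictions down to single PEs are passed. Every PE has then executed all $K$ true steps, so Algorithm~\ref{alg:core} reproduces $\A$. The next lemma bounds the amount of speculation.

\begin{lemma}
\label{lemma:count}
Each $Z_i$ is finite, and $\E Y\le360J^2M\ln n$. The expected number of transmitted messages of $\A$ is at most $(3J+1)M$.
\end{lemma}
\begin{proof}
Define sets of records from the top down. Let $S_Q=R_Q$. For a child $D$ of $C$, let
\begin{align*}
P_D=\{\sigma|D:\sigma\in S_C\},
\end{align*}
and let $S_D$ be the union of the runs that meet $P_D$. By induction, these sets are finite, are closed under prefixes, and contain a record of length $K-1$. Every run that is ever current for $C$ lies in $S_C$. For $C$ of level $i$, the set $S_C$ depends only on the clusters and marks of levels at least $i$. It does not depend on the meeting times.

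Let $N_i$ count the pairs $(\sigma,\mu)$ in which $\sigma\in S_C$ for a level-$i$ cluster $C$, and $\mu$ is a message received by a member of $C$ in the last iteration of $\sigma$. Let $A_i$ count the pairs in which $\mu$ enters $C$ from outside. Then $N_J\le M$ and $A_J=0$.

Restricting a level-$i$ pair to the child that contains the receiver gives a pair whose record lies in some $P_D$. Every such pair arises in this way, so there are at most $N_i$ of them. Records in $S_D\setminus P_D$ are not starts and contribute nothing to $A_{i-1}$. A message that enters $D$ either enters $C$ or uses an edge that is cut when $C$ is split. That split uses randomness independent of $S_C$. Therefore
\begin{align}
\label{eqn:arrivals}
\E A_{i-1}\le\E A_i+p_{i-1}\E N_i .
\end{align}
For $i=1$ this uses $p_0\ge1$.

We next count the pairs with records in $S_D\setminus P_D$. Call a maximal sequence of successive quiet extensions a \emph{ray}. A ray begins at the empty record or at a record whose last iteration has an entering message. The set $P_D$ meets each ray in an initial segment, and $S_D$ continues each nonempty segment up to just before the next start.

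Let $a_D$ be the contribution of $D$ to $A_{i-1}$. If $a_D=0$, then $P_D$ is the whole ray of the empty record, since it contains a record of length $K-1$. In that case nothing is added. If $a_D\ge1$, at most $1+a_D\le2a_D$ rays meet $P_D$.

Condition on the clusters of levels at least $i-1$ and the marks of levels at least $i$. This fixes $P_D$ and its rays. The messages on the continuation of a ray have distinct pairs of edge and iteration. Each is therefore marked at level $i-1$ independently with probability $q_{i-1}$. All added messages come before the first marked one, so their expected number on one ray is at most $1/q_{i-1}-1\le1/(4Jp_{i-1})$. Summing over rays,
\begin{align}
\label{eqn:mass}
\E N_{i-1}\le\E N_i+\frac{\E A_{i-1}}{2Jp_{i-1}} .
\end{align}

Let $\beta_i=(1+1/J)^{J-i}M$, and suppose that $\E N_j\le\beta_j$ for all $j\ge i$. Iterating~\eqref{eqn:arrivals} gives
\begin{align*}
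\E A_{i-1}\le\sum_{j=i}^Jp_{j-1}\beta_j\le2p_{i-1}\beta_i .
\end{align*}
Then~\eqref{eqn:mass} gives $\E N_{i-1}\le\beta_{i-1}$. Hence $\E N_i\le3M$ for every $i$.

Counters never decrease, so different turns of $C$ produce different fronts in $S_C$. By Lemma~\ref{lemma:meeting}(iii), each such front ends with a message inside $C$ that is cut or marked at level $i-1$. Thus
\begin{align*}
\E Z_i\le(p_{i-1}+q_{i-1})\,\E N_i\le15Jp_{i-1}M=360\cdot2^{-i}JM\ln n .
\end{align*}
This bounds $\E Y$. Finally, turns at level $i$ transmit at most $N_i$ messages of $\A$, and the last delivery transmits at most $M$.
\end{proof}

\begin{lemma}
\label{lemma:time}
Algorithm~\ref{alg:core} ends within $(1+\delta)^J\bigl(K+\Gamma_J+\sum_{i=1}^J\Gamma_iZ_i\bigr)$ steps.
\end{lemma}
\begin{proof}
Let $C$ have level $i$. Let $s$ be $0$ or the time of a turn of a proper ancestor of $C$. Let $T>s$, and suppose that no proper ancestor turns strictly between $s$ and $T$. Consider the period from the end of time $s$ to the end of the level-$i$ actions at time $T$. One run $R$ is current for $C$ throughout this period.

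Suppose that $R$ is unfinished at the end of the period. Let $\Delta$ be the increase of $t(R)$ during it. Let $W$ be the total weight of the turns of $C$ and its descendants during it, where a turn at level $l$ has weight $\Gamma_l$. We prove by induction on $i$ that
\begin{align}
\label{eqn:lag}
T-s\le(1+\delta)^i(\Delta+\Gamma_i+W).
\end{align}
For $i=0$ we have $T-s=\Delta$.

For $i\ge1$, cut $(s,T]$ after each turn of $C$, and consider one segment $(s',T']$. Let $\chi=1$ if it ends with a turn of $C$, and $\chi=0$ otherwise. Let $\Delta'$ be the increase of $t(R)$ in the segment, and let $W'$ be the weight of the turns of proper descendants in it. By Lemma~\ref{lemma:meeting}, $\Delta'\ge\chi$.

Let $T_0$ be the time of the last meeting of $C$ in the segment that is not a turn, or $T_0=s'$ if there is none. The meeting scheduled at $T_0$ is due no earlier than $T'+1-\chi$. Since $s_C=s'$, rule~\eqref{eqn:timetable} gives
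\begin{align}
\label{eqn:segment}
T'-s'\le(1+\delta)(T_0-s')+g_i-1+\chi .
\end{align}
If $T_0>s'$, the meeting at $T_0$ is of type (i). A child $D$ that attains the minimum there has an unfinished run, which has been current since the end of time $s'$. Its counter was at least $t(R)$ then, and it equals $t(R)$ after the meeting at $T_0$. So it has increased by at most $\Delta'-\chi$. The induction hypothesis for $D$ gives
\begin{align*}
T_0-s'\le(1+\delta)^{i-1}(\Delta'-\chi+\Gamma_{i-1}+W').
\end{align*}
This also holds if $T_0=s'$. Substituting into~\eqref{eqn:segment} yields
\begin{align*}
T'-s'\le(1+\delta)^i(\Delta'+\Gamma_i+W').
\end{align*}
The number of segments exceeds the number of turns of $C$ by at most one, so summing over segments proves~\eqref{eqn:lag}.

Apply~\eqref{eqn:lag} with $C=Q$ and $s=0$. While $R_Q$ is unfinished we have $\Delta\le K-1$. Adding the last step proves the lemma.
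\end{proof}

\begin{lemma}
\label{lemma:cost}
Apart from sending messages of $\A$, the first $T$ steps of Algorithm~\ref{alg:core} cost $O\bigl(J\delta^{-1}\log(2T)\,(|Q|+HY)\bigr)$.
\end{lemma}
\begin{proof}
While $s_C$ stays fixed, the time elapsed since $s_C$ grows by a factor of at least $1+\delta$ from one meeting of $C$ to the next. So $C$ meets $O(\delta^{-1}\log(2T))$ times for each value of $s_C$, at cost $O(|C|)$ each time.

Time $0$ sets $s_C$ for clusters of positive level with total size $J|Q|$. A turn of a level-$i$ cluster $C$ resets it for such clusters of total size at most $J|C|$, and has an extra cost of $O(J|C|)$. By~\eqref{eqn:ball}, $|C|\le2^{i+1}H$. Summing over turns proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
For (a), take $Q=V$, $g_i=1$ and $\delta=\eta/(2J)$. Then every $\Gamma_i$ is zero, and Lemma~\ref{lemma:time} gives at most $e^{\eta/2}K\le(1+\eta)K$ steps. The meetings after a step take $O(2^J)=O(\operatorname{diam}G)$ slots. Lemmas~\ref{lemma:count} and~\ref{lemma:cost} give the bounds on the cost and on the messages of $\A$. Every other message carries at most a counter value and a few flags.

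We turn to (b).

\emph{Correctness.} Assume that all PEs know their true states at the beginning of a block $I$. If $B(v,k)\subseteq Q$, then $v$ and all its neighbors follow $\A$ in the first $k-1$ iterations of $\A_{Q,I}$. By induction on $k$, a PE that follows $\A$ in iteration $k$ of the job behaves as in the true execution. So every message of $\A_{Q,I}$ is a true message. Moreover, in a successful job of scale $j$, a PE $v$ with $B(v,r_j+1)\subseteq Q$ obtains all its true incoming messages for $I$.

Fix $v$ and an iteration $k$. Choose $Q_0\in\mathcal Q_0$ containing $B(v,3)$, and put $Q_{j+1}=Q_j^+$. By~\eqref{eqn:parent}, $B(v,r_j+1)\subseteq Q_j$ for every $j$. Let $I_j$ be the block of scale $j$ containing $k$. The jobs $(Q_j,I_j)$ are executed for $j=j^*,j^*-1,\dots$ until one succeeds. We show next that a job of scale $0$ never fails. Hence $v$ has its true incoming messages for iteration $k$, and correctness follows by induction on $k$.

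\emph{Failure probability.} For a job $(Q,I)$ of scale $j$, let $M_{Q,I}$ be the number of messages of $\A_{Q,I}$. Let $Y_{Q,I}$ be the value of $Y$ if the job is run to completion. Both are defined whether or not the job is executed. We have $2^J\le r_{j+1}$, $\Gamma_i\le2^{i+1}$ and $(1+\delta)^J\le2$. By Lemma~\ref{lemma:time}, the job needs at most
\begin{align*}
2(r_j+2r_{j+1}+2Y_{Q,I})\le6r_{j+1}+4Y_{Q,I}
\end{align*}
steps. It can fail only if $Y_{Q,I}>r_{j+1}$, so
\begin{align}
\label{eqn:fail}
\Pr[(Q,I)\text{ is executed and fails}]\le\frac{\E Y_{Q,I}}{r_{j+1}} .
\end{align}
At scale $0$ the only records are empty, so there are no turns and no failures.

\emph{Time.} After step $T$ of a job, only levels $i$ with $2^i\mid T$ can meet, and each needs $O(2^i)$ slots. A window of scale $j$ therefore needs $O(r_{j+1}\log n)$ steps and slots. At most $\ell$ simultaneous jobs share a PE or an edge. We serve them in a fixed order, which multiplies the time and the number of receives by at most $\ell$. Each step and each slot is then padded to a full iteration.

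There are $\lceil K/r_j\rceil$ windows of scale $j$, and $\lceil K/r_j\rceil r_{j+1}\le2\Lambda^2K$. There are $O(\log(2K))$ scales. The total is $\tO(K)$ iterations.

\emph{Cost.} A true message belongs to at most $\ell$ jobs of each scale. Lemma~\ref{lemma:count} therefore gives
\begin{align}
\label{eqn:total}
\sum_{(Q,I)}M_{Q,I}=\tO(M),\qquad\sum_{(Q,I)}\E Y_{Q,I}=\tO(M),
\end{align}
and shows that $\tO(M)$ messages of $\A$ are transmitted in expectation. By Lemma~\ref{lemma:cost}, the remaining cost of an executed job is $\tO(|Q|+HY_{Q,I})$. By~\eqref{eqn:total}, the second terms sum to $\tO(HM)$ in expectation.

It remains to sum $|Q|$ over the executed jobs. Scale $j^*$ has one block and contributes at most $\ell n$. Charge every other executed job to the failed job that caused it. A failed job $(Q,I)$ of scale $j$ causes jobs on at most $\Lambda$ blocks. Their sets lie in $Q$ and cover each PE at most $\ell$ times. By~\eqref{eqn:ball}, the charge is at most
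\begin{align*}
\Lambda\ell|Q|\le2\Lambda\ell Hr_{j+1}.
\end{align*}
By~\eqref{eqn:fail}, the expected charge is at most $2\Lambda\ell H\,\E Y_{Q,I}$. Summing with~\eqref{eqn:total} gives $\tO(HM)$ and completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $o$ be a PE with harmonic centrality $H$. Let $\omega$ be a probability distribution on $V\setminus\{o\}$, to be chosen later. Put
\begin{align*}
\bar d=\sum_v\omega_v\dist(o,v),\qquad\tau=\lceil\bar d\rceil,\qquad N=\Bigl\lfloor\frac{K}{30\tau}\Bigr\rfloor,\qquad m=N(\tau+1).
\end{align*}
Since $\tau\le n$, for small enough $c$ we have $N\ge12$ and $K\le60\tau N$.

\emph{The problems.} The vector $x$ has one block for each PE. Each block consists of $m$ copies of $\mathbb R^b$, where $b$ is chosen below. Draw $w_1,\dots,w_N$ independently from $\omega$. Divide the \emph{links} $t=1,\dots,m$ into $N$ consecutive \emph{trips} of $\tau+1$ links each. In trip $l$:
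\begin{itemize}
\item the first $\tau$ links are owned by $o$, and the last is owned by $w_l$;
\item the first $\tau-1$ links are located in block $o$, and the last two in block $w_l$.
\end{itemize}
Let $u_t$ be supported on the $t$-th copy of $\mathbb R^b$ in the block where link $t$ is located, with independent uniform entries $\pm b^{-1/2}$. These vectors are orthonormal. The owner of link $t$ is determined by $u_1,\dots,u_{t-1}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. With $z_0=1$ and $z_t=\langle u_t,x\rangle$, define
\begin{align*}
h_t(x)=-\psi(z_{t-1})\sin(\pi z_t/2),\qquad f_v=\sum_{t\text{ owned by }v}h_t .
\end{align*}
Let $X$ be the ball of radius $\sqrt m$ around $0$, and let $\varepsilon=1/(2n)$. The minimum of $nf$ is $-m$, attained at $\sum_tu_t$. Since $\sin(\pi/8)<1/2$, every point within $\varepsilon$ of the minimum value has $|z_m|>1/4$.

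\emph{The one-sided algorithm.} PE $o$ holds a copy of every block. Each other PE $v$ holds a copy of block $v$, which is the only block on which $f_v$ depends. All copies start at zero. In each iteration, each PE takes a gradient step of size $2/\pi$ on its own function. When a copy of a shared block is more than $1/2$ away from its last exchanged value, it is relayed along a shortest path to the other holder, who adopts it.

If $z_{t-1},z_t\in\{0,1\}$, then $\nabla h_t=-(\pi/2)u_t$ when $(z_{t-1},z_t)=(1,0)$, and $\nabla h_t=0$ otherwise. The algorithm therefore sets $z_1,z_2,\dots$ to $1$ in order, with at most one message in each iteration. Trip $l$ takes at most $\tau+2\dist(o,w_l)$ iterations. The expected time until $o$ holds the minimizer is at most $3\tau N\le K/10$. Markov's inequality gives (a).

\emph{A censored oracle.} Fix a two-sided algorithm as in (b), in the model where a receive reveals the views of all PEs. Let $P$ be its expected number of receives. We run it against a modified oracle.

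Each PE $v$ has a \emph{progress} $\lambda_v$, initially $0$. A receive sets $\lambda_v$ to the largest progress of any PE. A query increases $\lambda_v$ by one if $v$ owns link $\lambda_v+1$. The query then returns the value and gradient of the sum of those $h_t$ with $t\le\lambda_v$ that $v$ owns. This process has the following property.
\begin{quote}
$(*)$ Fix the algorithm's seeds and two instances with the same $u_1,\dots,u_{t-1}$. At every moment, each PE either has progress at least $t$ in both, or has the same progress and the same view in both.
\end{quote}
We prove $(*)$ by induction over steps and slots. A PE with progress below $t$ acts identically in the two instances. If it makes a query, the owner of its next link is the same in both. If its progress stays below $t$, the reply involves only $u_1,\dots,u_{t-1}$. If it posts a receive, then either some PE has progress at least $t$ in both instances, or all the revealed views agree.

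By $(*)$, a query or output made with progress below $t$ does not depend on the signs in $u_t$. By Hoeffding's inequality, it has $|z_t|>1/4$ with probability at most $2e^{-b/(32m)}$. Choose $b$ so that $2m(n\kappa K+1)e^{-b/(32m)}\le1/6$. Then, with probability at least $5/6$, every query and the output satisfy $|z_t|\le1/4$ for all $t$ above the progress of the PE concerned.

On this event the censored and real executions coincide. Indeed, at a query made with progress $\lambda$, the terms $h_t$ with $t\ge\lambda+2$ have zero value and gradient. Also, a successful output on this event requires progress $m$. Let $\mathcal E$ be the event that the censored execution reaches progress $m$ with at most $4P$ receives. Applying Markov's inequality to the real execution gives
\begin{align*}
\Pr[\mathcal E]\ge\tfrac23-\tfrac16-\tfrac14=\tfrac14 .
\end{align*}
From now on we consider only the censored execution.

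Let $t_l=l(\tau+1)-1$. This is the first link of trip $l$ located in block $w_l$. Let $a_l$ be the step in which $o$ reaches progress $t_l$, if it does. No other PE reaches progress $t_l$ before its first receive after step $a_l$. By $(*)$, the step $a_l$ and the slots of all these first receives are determined by the seeds and $u_1,\dots,u_{t_l-1}$. \emph{They are therefore independent of $w_l$.} Furthermore, no PE exceeds progress $t_l$ until $w_l$ has posted its receive, and $a_{l+1}\ge a_l+\tau$.

\emph{The case $\kappa\le1+\ln n$.} Take $\omega_v=\dist(o,v)^{-2}/\zeta$, where $\zeta$ is the normalizing constant. Then $\bar d=H/\zeta$, and
\begin{align}
\label{eqn:roots}
\Bigl(\sum_v\sqrt{\omega_v}\Bigr)^2=\frac{H^2}{\zeta}=H\bar d\ge\frac{H\tau}{2}.
\end{align}
Let $\rho_{v,l}$ be the number of steps after $a_l$ and before the next receive of $v$. Count all remaining steps if there is no such receive, and put $\rho_{v,l}=0$ if $a_l$ does not exist. The waiting periods of $w_1,\dots,w_N$ are disjoint. By the independence above,
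\begin{align}
\label{eqn:wait}
\kappa K\ge\E\sum_l\rho_{w_l,l}=\E\sum_v\omega_v\sum_l\rho_{v,l}.
\end{align}

Suppose that $\mathcal E$ occurs and $v$ posts $k_v$ receives. They divide $a_1,\dots,a_N$ into at most $k_v+1$ groups. Since the $a_l$ are at least $\tau$ apart, a group of size $y$ contributes at least $\tau y(y-1)/2$ to $\sum_l\rho_{v,l}$. Hence
\begin{align*}
\sum_l\rho_{v,l}\ge\frac\tau2\Bigl(\frac{N^2}{k_v+1}-N\Bigr).
\end{align*}
On $\mathcal E$ we have $\sum_v(k_v+1)\le4P+n$. The Cauchy--Schwarz inequality and~\eqref{eqn:roots} give
\begin{align*}
\sum_v\frac{\omega_v}{k_v+1}\ge\frac{H\tau}{2(4P+n)} .
\end{align*}
All $\rho_{v,l}$ are nonnegative and $\Pr[\mathcal E]\ge1/4$, so~\eqref{eqn:wait} implies
\begin{align*}
\kappa K\ge\frac\tau8\Bigl(\frac{N^2H\tau}{2(4P+n)}-N\Bigr).
\end{align*}
Using $K\le60\tau N$ twice, we obtain
\begin{align*}
4P+n\ge\frac{NH\tau}{962\,\kappa}\ge\frac{HK}{57720\,\kappa}.
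\end{align*}
Here $\kappa\le2H$ and $K\ge n/c$, so for small enough $c$ the right side is at least $2n$. This proves (b) in the first case.

\emph{The case $\kappa>1+\ln n$.} Choose an integer $r\ge1$ that maximizes $\nu/r$, where $\nu=|B(o,r)|-1$. The $k$-th nearest PE to $o$ is then at distance at least $kr/\nu$. Therefore
\begin{align*}
H\le\frac{\nu}{r}\,(1+\ln n).
\end{align*}
Let $\omega$ be uniform on the $\nu$ PEs of $B(o,r)\setminus\{o\}$, so that $\tau\le r$.

For each $l$, order these PEs by the slot of their first receive after $a_l$. Put those with no such receive last, and break ties by a fixed order. Use the fixed order if $a_l$ does not exist. Let $U_l$ be the position of $w_l$. Given the seeds and $u_1,\dots,u_{t_l-1}$, the ordering and $U_1,\dots,U_{l-1}$ are fixed, while $w_l$ is uniform. Hence $U_1,\dots,U_N$ are independent and uniform on $\{1,\dots,\nu\}$. By Hoeffding's inequality, $\sum_lU_l\ge N\nu/4$ except with probability at most $e^{-N/8}<1/4$.

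On $\mathcal E$, at least $U_l$ receives are posted after step $a_l$ and no later than the next receive of $w_l$. These periods are disjoint. Since $\Pr[\mathcal E]\ge1/4$, some outcome satisfies $4P\ge\sum_lU_l\ge N\nu/4$. Thus
\begin{align*}
P\ge\frac{N\nu}{16}\ge\frac{K\nu}{960\,r}\ge\frac{HK}{960\,(1+\ln n)},
\end{align*}
which completes the proof.
\end{proof}

\end{document}
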